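# The limit map of the proximal point method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the limit of the proximal point method depends on the starting point, for the pseudomonotone and undermonotone equilibrium problems covered by the convergence theorem of Iusem and Sosa. For monotone problems this dependence is nonexpansive. For pseudomonotone ones we determine which maps from a compact subset of $\mathbb R^d$ into $\mathbb R^m$ occur, up to affine isometric embeddings, as restrictions of the limit map. For problems in finite dimensional spaces they are exactly the continuous maps, and smooth variational inequalities in dimension $2d+m+2$ produce all of them. For problems in infinite dimensional Hilbert spaces they are exactly the maps whose components are differences of bounded semicontinuous functions. Both statements hold for every positive undermonotonicity constant, however small.

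**Keywords:** Equilibrium Problems, Proximal Point Method, Pseudomonotonicity, Stability, Semicontinuous Functions.

**Mathematics Subject Classification (2020):** 90C33, 47J25, 26A21.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:K\times K\to\mathbb R$ has the following properties.

P1: $f$ vanishes on the diagonal.

P2: Each $f(\cdot,y)$ is weakly upper semicontinuous.

P3: Each $f(x,\cdot)$ is convex and lower semicontinuous.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x\in K$ with $f(x,\cdot)\ge0$ on $K$, and $S$ denotes the solution set. Variational inequalities correspond to $f(x,y)=\langle T(x),y-x\rangle$. The bifunction is *monotone* when $f(x,y)+f(y,x)\le0$ on $K\times K$. Iusem and Sosa [12] replace monotonicity by two weaker conditions, *pseudomonotonicity* and *$\theta$-undermonotonicity*.

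P4\*: $f(x,y)\ge0$ implies $f(y,x)\le0$.

P4•: $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ for all $x,y\in K$.

We call a problem *$\theta$-admissible* if it has these five properties and $S\neq\emptyset$. Given $x^0\in K$ and parameters $\gamma_k\in(\theta,\bar\gamma]$, the proximal point method PPEP of [12] takes as $x^{k+1}$ the point of $K$ such that

$$f(x^{k+1},y)+\gamma_k\langle x^{k+1}-x^k,y-x^{k+1}\rangle\ge0\qquad\forall y\in K.\tag{1}$$

The main theorem of [12] says that for admissible problems $\{x^k\}$ converges weakly to a solution. We denote this solution by $R(x^0)$ and call $R:K\to S$ the *limit map*.

In Rockafellar's monotone theory [14], convergence comes with stability: each step is nonexpansive, and hence so is $R$. Under P4• a step is only $\gamma_k/(\gamma_k-\theta)$-Lipschitz. This factor is attained in Example 1 of [12], which shows how P4\* can secure convergence in spite of the expansion. We ask how much stability P4\* secures, that is, which regularity of $R$ could be added to the convergence theorem.

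Convergence of proximal methods without monotonicity has received much attention. See [4], [13], [15] for pseudomonotone and related problems, and [3], [5] for recent extensions in other directions. Güler [8] showed that weak convergence cannot be improved to strong convergence, even for convex minimization. We know of no earlier description of the limit maps of pseudomonotone problems.

We give one for maps $g:P\to\mathbb R^m$ with $P\subset\mathbb R^d$ compact, where $P$ and $\mathbb R^m$ are placed in $H$ by affine isometries. Fix any $0<\theta<\bar\gamma$.

* In finite dimension $R$ is continuous, and every continuous $g$ is a restriction of the limit map of a $\theta$-admissible $C^\infty$ variational inequality on a ball of $\mathbb R^{2d+m+2}$ (Theorem 1). For instance, the limits obtained from a segment of starting points can fill a square.
* In infinite dimension, $g$ is a restriction of the limit map of a $\theta$-admissible problem if and only if its components are differences of bounded upper semicontinuous functions (Theorem 2). For instance, $R$ can be discontinuous at almost every point of a segment.

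The second class is familiar in Banach space theory. On an interval it is strictly smaller than the class of bounded pointwise limits of continuous functions (see [10]).

The necessary conditions follow quickly from standard properties of Fejér monotone sequences [2, Chapter 5]. The work lies in the constructions, which use three known ideas. Multiplying a monotone operator by a positive function gives a pseudomonotone one (see [9]). Proximal steps damp a rotation by an amount that depends on the step size, a fact behind the lower bound in [7]. Finally, a vector can be carried along an orthonormal sequence with almost no loss of norm, as in [6], [1] and [11]. What we add is the use of the positive factor as a feedback control, which switches the damping on and off and thereby steers the limit.

## 2 Preliminary results

We first state the result of [12] on which we rely.

**Proposition 1.** *For a $\theta$-admissible problem, any $\{\gamma_k\}\subset(\theta,\bar\gamma]$ and any $x^0\in K$, (1) determines a unique sequence. It converges weakly to a point of $S$, and $\|x^k-s\|$ is nonincreasing for every $s\in S$.*

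*Proof.* See Propositions 3 and 4 and Theorem 1 in [12]. □

If $\{x^k\}$ and $\{y^k\}$ both satisfy (1), then testing each inequality with the other iterate and adding gives

$$\|x^{k+1}-y^{k+1}\|\le\frac{\gamma_k}{\gamma_k-\theta}\|x^k-y^k\|.$$

So each $x^k$ depends continuously on $x^0$, and $R$ is nonexpansive if $\theta=0$.

**Proposition 2.** *Under the assumptions of Proposition 1, the following hold.*

*i) $R$ is continuous at every starting point from which the convergence is strong.*

*ii) For every nonempty closed $A\subset K$, the restriction $R|_A$ is continuous at the points of a dense $G_\delta$ subset of $A$.*

*iii) If $e\in\operatorname{span}(S-S)$, then on each bounded subset of $K$ the function $\langle R(\cdot),e\rangle$ is a difference of two bounded upper semicontinuous functions.*

*Proof.* For $s\in S$ and $x=x^0$, put $D_s(x)=\lim_k\|x^k-s\|^2=\inf_k\|x^k-s\|^2$. As an infimum of continuous functions, $D_s$ is upper semicontinuous, and $0\le D_s(x)\le\|x-s\|^2$. By weak convergence,

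$$D_s(x)=D(x)+\|R(x)-s\|^2,\qquad\text{where } D(x)=\lim_k\|x^k-R(x)\|^2.\tag{2}$$

In particular $D=\min_{s\in S}D_s$ is upper semicontinuous. Applying (2) at $y$, with $s=R(x)$, we get

$$\limsup_{y\to x}\|R(y)-R(x)\|^2\le D(x)-\liminf_{y\to x}D(y),$$

and the same holds with $x,y$ restricted to $A$. This proves (i), where $D(x)=0$. It also proves (ii), because a real semicontinuous function on a complete metric space is continuous on a dense $G_\delta$ set. Item (iii) follows by linearity from

$$2\langle R(x),s-s'\rangle=D_{s'}(x)-D_s(x)+\|s\|^2-\|s'\|^2.\qquad\square$$

The next result is not needed later. It shows that in continuous time P4\* alone does give stability, so the examples will have to exploit the discretization.

**Proposition 3.** *Assume P4\*. Let $x,y:[0,\infty)\to K$ be differentiable curves converging strongly to points $x(\infty),y(\infty)\in S$. Suppose that $f(x(t),v)+\langle x'(t),v-x(t)\rangle\ge0$ for all $t\geq 0$ and $v\in K$, and likewise for $y$. Then $\|x(\infty)-y(\infty)\|\le\|x(0)-y(0)\|$.*

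*Proof.* Let $E(s,t)=\frac12\|x(s)-y(t)\|^2$ on $[0,\infty]^2$. We have $\partial_sE\le f(x(s),y(t))$ for finite $s$, and $\partial_tE\le f(y(t),x(s))$ for finite $t$. By P4\*, at each point other than $(\infty,\infty)$ the derivative in some finite variable is nonpositive.

For $\varepsilon>0$, minimize $e^{-s}+e^{-t}$ over the compact set where $E(s,t)\le E(0,0)+\varepsilon(2-e^{-s}-e^{-t})$. The minimizer is $(\infty,\infty)$, since otherwise one variable could be increased within the set. Now let $\varepsilon\to0$. □

Both constructions have the following form.

**Proposition 4.** *Let $F$ be a monotone bifunction on $K$ and let $\varphi:K\to[0,\infty)$. Assume that $F(\cdot,x)\le0$ whenever $\varphi(x)=0$. Then $f(x,y)=\varphi(x)F(x,y)$ satisfies P4\*, and (1) becomes*

$$\lambda_kF(x^{k+1},y)+\langle x^{k+1}-x^k,y-x^{k+1}\rangle\ge0\quad\forall y\in K,\qquad \lambda_k=\frac{\varphi(x^{k+1})}{\gamma_k}.\tag{3}$$

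*Proof.* If $f(x,y)\ge0$, then $\varphi(x)=0$ or $F(x,y)\ge0$. In both cases $F(y,x)\le0$. Dividing (1) by $\gamma_k$ gives (3). □

From now on, $0<\theta<\bar\gamma$ are fixed and $P\subset\mathbb R^d$ is nonempty and compact.

**Definition 1.** *A $\theta$-admissible problem, together with a sequence $\{\gamma_k\}\subset(\theta,\bar\gamma]$,* realizes *$g:P\to\mathbb R^m$ if there are affine isometries $\iota:\mathbb R^d\to H$ and $\iota':\mathbb R^m\to H$ such that $\iota(P)\subset K$ and $R(\iota(p))=\iota'(g(p))$ for all $p\in P$.*

Replacing $f$ by $t^{-2}f(tx,ty)$ on $t^{-1}K$, with $t>0$, preserves $\theta$-admissibility and rescales the iterates, with the same $\gamma_k$. Hence we may shrink $P$ and the values of $g$ by a common factor before realizing $g$.

Let $u_1,u_2,\dots$ be the $2m$-periodic sequence $e_1,-e_1,\dots,e_m,-e_m,\dots$ of signed coordinate vectors of $\mathbb R^m$. For $b\in\mathbb R^m$ put

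$$\Pi_n^b(w)=w-\langle u_n,w-b\rangle_+u_n,$$

where $t_+=\max\{t,0\}$. This map fixes $b$, and it is nonexpansive in $w$ and in $b$. Any $2m$ consecutive maps $\Pi_n^b$, applied in turn, take every $w$ to $b$ along a path of length $\|w-b\|_1$.

We write $|\cdot|$ for the Euclidean norm of finite dimensional components, and regard $\mathbb C$ as $\mathbb R^2$.

## 3 Limit maps in finite dimension

In the next proof a component $z\in\mathbb C^{d+1}$ spirals towards $0$, and the complex line through $z$ records the starting point. A second component $w$ drifts in the direction $-u_n$ while $z$ crosses the $n$-th of a sequence of annuli. With very short steps the drift is appreciable. With longer ones, damping carries $z$ across the annulus before $w$ has time to move.

**Theorem 1.** *Let $g:P\to\mathbb R^m$.*

*i) If $g$ is realized in a finite dimensional space, then $g$ is continuous.*

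*ii) If $g$ is continuous, there are a closed ball $K\subset\mathbb R^{2d+m+2}$ and a $\theta$-Lipschitz $C^\infty$ operator $T$ on $K$ such that the problem with $f(x,y)=\langle T(x),y-x\rangle$ is $\theta$-admissible and realizes $g$ for every $\{\gamma_k\}\subset(\theta,\bar\gamma]$.*

*Proof.* Item (i) follows from Proposition 2(i). We prove (ii) in four steps.

*Step 1: the operator.* Fix a convex $C^\infty$ function $q$ which vanishes on $(-\infty,1]$ and is positive on $(1,\infty)$. Put

$$\kappa=\frac{q(3/2)}{8(5q'(2)+2)},\qquad\delta=\frac{\kappa}{9\cdot16^m},\qquad r_n=2^{-n},\qquad\delta_n=\delta r_n^2,\qquad h_n(r)=q(r/r_n).$$

We may assume that $|p|\le1$ and $|g(p)|\le\delta$ on $P$. Let $H=\mathbb C^{d+1}\times\mathbb R^m$, with points $x=(z,w)$, and let $K$ be the closed ball of radius $2$ about $0$. We also write $h_n$ for the smooth convex function $h_n(|z|)$.

Choose polynomial maps $g_n$ with $|g_n-g|\le\delta_n$ on $P$. There are smooth maps $G_n:\mathbb C^{d+1}\to\mathbb R^m$ such that $G_n(z)=g_n(p)$ whenever $p\in P$, $z\in\mathbb C(1,p)$ and $|z|\ge r_n$. Indeed, it suffices to multiply $g_n(\operatorname{Re}(z_1/z_0),\dots,\operatorname{Re}(z_d/z_0))$ by a cutoff in $z_0$.

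The open sets

$$\Omega_n=\{x:\ \tfrac54r_n<|z|<2r_n,\ \ \langle u_n,w-G_n(z)\rangle>0\},\qquad n\geq1,$$

are disjoint. Take smooth $\chi_n:H\to[0,1]$ which vanish outside $\Omega_n$ and equal $1$ where $\frac32r_n\le|z|\le\frac74r_n$ and $\langle u_n,w-G_n(z)\rangle\ge\delta_n$.

Let $\|\cdot\|_{(j)}$ be the largest supremum norm of the derivatives of order $0,\dots,j$ on the ball of radius $3$. Choose $\alpha_j>0$ with

$$\alpha_j\Big(\|h_j\|_{(j)}+\sum_{n\le j}\|h_j\chi_n\|_{(j)}\Big)\le\frac{\theta r_j}{32},\tag{4}$$

and put $c_n=\alpha_{n+1}q(2)$. For numbers $\varepsilon_n\in(0,1)$, define

$$L(z,w)=\sum_n\varepsilon_n(3-\langle u_n,w\rangle)h_n,\qquad E_n=\sum_{j\ge n}\varepsilon_j\max_{[0,2]}(h_j+5h_j').$$

Let $\varepsilon_n$ decrease so fast that $L$ is $C^\infty$ on the ball of radius $3$, $\|\nabla L\|_{(1)}\le1$, and

$$E_n\le\frac{r_nc_n\delta_n}{6\bar\gamma},\qquad E_{n+1}\le\varepsilon_n\min\Big\{1,\frac{\delta_nq'(5/4)}2\Big\}\qquad\forall n.\tag{5}$$

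Set

$$M=(iz+\nabla_zL,\,-\nabla_wL),\qquad\varphi=\Big(\sum_j\alpha_jh_j\Big)\Big(1-\sum_n(1-\varepsilon_n)\chi_n\Big),\qquad T=\varphi M.$$

Since $h_j\chi_n=0$ for $j<n$, (4) shows that $\varphi$ is $C^\infty$ with $\|\varphi\|_{(1)}\le\theta/32$. As $\|M\|_{(1)}\le4$, the operator $T$ is smooth and $\theta$-Lipschitz. This gives P1–P3 and P4•.

For $|w|\le2$ the function $L$ is convex in $z$, and it is affine in $w$, so $M$ is monotone on $K$. The factor $\varphi$ vanishes only where $z=0$, and there $M=0$. Hence Proposition 4 gives P4\*. Testing with $y=(0,w)$ shows that no point with $z\ne0$ is a solution. Thus $S=\{x\in K:z=0\}$.

*Step 2: the iteration.* Start at $x^0=((1,p),0)$ with $p\in P$. Since $0\in S$, we have $\|x^k\|\le\sqrt2$. So the iterates are interior to $K$, and $x^k=x^{k+1}+\lambda_kM(x^{k+1})$. In particular $z^k\neq0$ for all $k$. Put

$$\rho_k=|z^k|,\qquad A_k=\sum_j\varepsilon_j(3-\langle u_j,w^{k+1}\rangle)h_j'(\rho_{k+1})\in[0,1].$$

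Then

$$z^k=\Big(1+\frac{\lambda_kA_k}{\rho_{k+1}}+i\lambda_k\Big)z^{k+1},\qquad w^{k+1}=w^k-\lambda_k\sum_j\varepsilon_jh_j(\rho_{k+1})u_j.\tag{6}$$

Thus $z^k\in\mathbb C(1,p)$, and $\rho_k$ decreases, with limit $0$ by Proposition 1. Since $\lambda_k\le1$, the decrement $\Delta_k=\rho_k-\rho_{k+1}$ satisfies

$$\max\{\lambda_kA_k,\ \lambda_k^2\rho_{k+1}/3\}\le\Delta_k\le\lambda_kA_k+\lambda_k^2.\tag{7}$$

*Round $n$* consists of the steps with $r_n<\rho_{k+1}\le r_{n-1}$, the upper bound being dropped for $n=1$. In this round and later ones, $h_j(\rho_{k+1})=0$ for $j<n$. So (4) and (7) give

$$\lambda_k\le r_n/16,\qquad\Delta_k\le r_n/8.\tag{8}$$

*Step 3: one round.* Let $\bar w^n$ be the value of $w$ at the start of round $n$, and let $\eta=\langle u_n,\bar w^n-g_n(p)\rangle$. We claim that

$$\eta\le\kappa r_n^2\quad\Longrightarrow\quad|\bar w^{n+1}-\Pi_n^{g(p)}(\bar w^n)|\le6\delta_n.\tag{9}$$

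Consider the steps of the round with $x^{k+1}\notin\Omega_n$. They have $\lambda_k\ge c_n/\bar\gamma$, and hence $\lambda_k\le3\bar\gamma\Delta_k/(r_nc_n)$ by (7). Each moves $w$ by at most $\lambda_kE_n$. Since $\sum_k\Delta_k\le2$, (5) shows that together they move $w$ by at most $\delta_n$.

The steps with $x^{k+1}\in\Omega_n$ have $A_k\ge\varepsilon_nq'(5/4)$, so their $\lambda_k$ add up to at most $2/(\varepsilon_nq'(5/4))$. By (5), the terms with $j>n$ in (6) contribute at most $\delta_n$ over these steps. Therefore, throughout the round,

$$|w^k-\bar w^n+\sigma_ku_n|\le2\delta_n,\tag{10}$$

where $\sigma_k$ is the sum of $\lambda_l\varepsilon_nh_n(\rho_{l+1})$ over the $l<k$ with $x^{l+1}\in\Omega_n$.

Let $\sigma$ be the final value of $\sigma_k$. It increases only at steps that end in $\Omega_n$, so (10) gives $\sigma\le\eta_++2\delta_n$.

Suppose that $\sigma<\eta-3\delta_n$. Then $\langle u_n,w^k-g_n(p)\rangle\ge\delta_n$ throughout the round. Every step with $\frac32r_n\le\rho_{k+1}\le\frac74r_n$ therefore has $\chi_n(x^{k+1})=1$, and so $\lambda_k\le\varepsilon_n$. For these steps, (5) and (7) yield

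$$\Delta_k\le\lambda_k\varepsilon_n\frac{5q'(2)+2}{r_n},\qquad\text{while}\qquad\sigma_{k+1}-\sigma_k\ge\lambda_k\varepsilon_nq(3/2).$$

By (8), their decrements add up to at least $r_n/8$. Hence $\sigma\ge\kappa r_n^2\ge\eta$, a contradiction.

We conclude that $|\sigma-\eta_+|\le3\delta_n$. Together with (10) and $|g_n(p)-g(p)|\le\delta_n$, this proves (9).

*Step 4: conclusion.* We show by induction that

$$|\bar w^n-g(p)|\le8\cdot16^m\delta_n.\tag{11}$$

By the choice of $\delta$, (11) implies the hypothesis of (9). So we may use the conclusion of (9) for all rounds before the $n$-th.

If $n\le2m$, we get $|\bar w^n-g(p)|\le\delta+6\sum_j\delta_j=3\delta$, which implies (11). If $n>2m$, the preceding $2m$ maps $\Pi_j^{g(p)}$ compose to the constant $g(p)$, so

$$|\bar w^n-g(p)|\le6\sum_{j=n-2m}^{n-1}\delta_j\le8\cdot16^m\delta_n.$$

This proves (11), and therefore $R((1,p),0)=(0,g(p))$. □

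**Corollary 1.** *There are $\theta$-admissible variational inequalities, with $\theta$-Lipschitz $C^\infty$ operators, of the following two kinds.*

*i) A problem in $\mathbb R^6$ whose limit map sends a segment onto a two dimensional square.*

*ii) Given a continuous, strictly increasing $\omega:[0,1]\to\mathbb R$ with $\omega(0)=0$, a problem in $\mathbb R^5$ and a point $\bar x\in K$ such that*
$$\limsup_{x\to\bar x}\frac{\|R(x)-R(\bar x)\|}{\omega(\|x-\bar x\|)}=\infty.$$

*Proof.* Apply Theorem 1 with $P=[0,1]$ to a Peano curve and to $\sqrt\omega$, respectively. □

## 4 Limit maps in infinite dimension

Let $\mathcal D(P)$ be the vector space of differences of bounded upper semicontinuous functions on $P$. We now realize an arbitrary $g:P\to\mathbb R^m$ with components in $\mathcal D(P)$.

By Proposition 2(i), the convergence cannot be strong at a discontinuity. So we keep a reserve of norm in coordinates that move off to infinity, and we spend it only in proportion to the displacement of $w$.

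In this section $O(t)$ denotes a quantity of norm at most $Ct$, where $C$ depends only on $m$. The number $\delta\in(0,1)$ is fixed, small enough in terms of these constants, and now $\delta_n=2^{-n}\delta$.

A bounded upper semicontinuous function $\psi$ is the decreasing limit of the uniformly bounded Lipschitz functions $p\mapsto\sup_{p'\in P}(\psi(p')-l|p-p'|)$, $l\ge1$. After rescaling, we may therefore assume that $|p|\le1$ on $P$ and that there are Lipschitz maps $g_l:P\to\mathbb R^m$ with

$$g_0=0,\qquad g_l(p)\to g(p),\qquad\sum_{l\ge1}\|g_l(p)-g_{l-1}(p)\|_1\le\delta\qquad\forall p\in P.\tag{12}$$

Put $l(n)=\lceil n/(2m)\rceil$ and $n'=n+2m$. By Lipschitz extension, there are Lipschitz maps $G_n:\mathbb R^{d+1}\to\mathbb R^m$ with $G_n(z)=g_{l(n)}(p)$ whenever $z$ is a positive multiple of $(1,p)$, $p\in P$, and $2^{-n-1}\le|z|\le2$.

**The feasible set.** Let $H$ be the space of square summable families $x=(w,z,(a_n)_{n\ge1},(v_n)_{n\ge1})$, where

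$$w\in\mathbb R^m,\qquad z\in\mathbb R^{d+1},\qquad a_n\in\mathbb R,\qquad v_n=(s_n,\zeta_n)\in\mathbb R\times\mathbb C.$$

Consider the cone $Q=\{(s,\zeta):|\zeta|\le s\}$ and the unit vector $c=(1,1)/\sqrt2\in Q$. The cone is invariant under rotations of $\zeta$, and $\langle c,\cdot\rangle\ge0$ on it. Define

$$K=\Big\{x:\ \|w\|_\infty\le1,\ |z|\le2,\ a_n\ge0,\ v_n\in Q\ \ \forall n,\ \ \sum_n(a_n^2+|v_n|^2)\le16(2m+1)\Big\}.$$

The starting point $\iota(p)$ has $z=(1,p)$, $a_1=3$ and $v_1=\dots=v_{2m}=2c$. Its other components are zero.

**The bifunction.** For functions $\ell,h$ on $K$, write $[\ell,h](x,y)=\ell(x)h(y)-\ell(y)h(x)$. This is convex in $y$ if $\ell$ is affine and nonnegative and $h$ is convex. Put

$$\begin{aligned}
F_{n,1}(x,y)&=\langle i\zeta_n(x),\zeta_n(y)\rangle,\\
F_{n,2}&=\big[\langle c,v_{n'}\rangle,\ |v_n|\big],\\
F_{n,3}&=\big[1,\ (a_n-\langle c,v_{n'}\rangle+\langle u_n,w\rangle-1)_++(|z|-2^{-n})_+\big],\\
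F_{n,4}&=[a_{n+1},\ a_n].
\end{aligned}$$

These will act one after another. The first damps $v_n$ to a controlled length, and the second transfers that length to $v_{n'}$. The third projects onto a halfspace, which converts the loss of length into a displacement of $w$. The fourth transfers $a_n$ to $a_{n+1}$, after which that halfspace plays no further role.

Each $F_{n,i}$ is continuous, depends on finitely many coordinates, is convex in $y$, and satisfies

$$F_{n,i}(x,y)=-F_{n,i}(y,x)=O(\|x-y\|).$$

With $\psi_n=a_n+|v_n|+(|z|-2^{-n})_+$, we also have, for $x,y\in K$,

$$\psi_n(y)=0\quad\Longrightarrow\quad F_{n,i}(x,y)\le0\qquad(1\le i\le4).\tag{13}$$

The target length $b_n$ and the feedback term $\chi_n$ are the Lipschitz functions

$$b_n=a_n+\langle u_n,w\rangle-1-3\langle u_n,w-G_n(z)\rangle,\qquad\chi_n=\big(|v_n|-(b_n)_+\big)_+.$$

Identify the pair $(n,i)$ with the index $j=4(n-1)+i$. Starting from $\Theta_0=1$, make the following choices for $n=1,2,\dots$, in this order.

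1. Choose $\alpha_n>0$ so that, on $K$, the function $\alpha_n\chi_n$ is $2^{-n-1}\theta$-Lipschitz and at most $2^{-n-1}\theta\delta_n/\Theta_{4n-4}$.
2. For $j=(n,1),\dots,(n,4)$, put
$$\varepsilon_j=\frac{2^{-j}\delta_n}{\Theta_{j-1}},\qquad\tau_j=\begin{cases}5\bar\gamma/(\varepsilon_j^2\alpha_n\delta_n)&\text{if }j=(n,1),\\10/\varepsilon_j&\text{otherwise,}\end{cases}\qquad\Theta_j=\Theta_{j-1}+\tau_j+1.$$
3. Choose $\beta_n>0$ so that, on $K$, the function $\beta_n\psi_n$ is $2^{-n-1}\theta$-Lipschitz and at most $2^{-n-1}\theta\delta_n/\Theta_{4n}$.

Finally, define

$$F=\sum_j\varepsilon_jF_j,\qquad\varphi=\sum_n(\alpha_n\chi_n+\beta_n\psi_n),\qquad f(x,y)=\varphi(x)F(x,y).$$

**Proposition 5.** *This problem is $\theta$-admissible, and $f$ is jointly weakly continuous on $K\times K$.*

*Proof.* Both series converge uniformly, and their terms are continuous functions of finitely many coordinates. This gives weak continuity, and P1–P3 follow.

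If $\varphi(x)=0$, then every $\psi_n(x)$ vanishes. So (13) and Proposition 4 give P4\*. Since $\sum_j\varepsilon_j\le\delta$, we have $|F(x,y)|\le\|x-y\|$. Also, $\varphi$ is $\theta$-Lipschitz. Hence

$$f(x,y)+f(y,x)=(\varphi(x)-\varphi(y))F(x,y)\le\theta\|x-y\|^2.$$

Lastly, $0\in S$ because $\varphi(0)=0$. □

Fix $p\in P$ and $\{\gamma_k\}\subset(\theta,\bar\gamma]$, and let $\{x^k\}$ start at $\iota(p)$. It satisfies (3), with $\lambda_k\le1$ because $\varphi\le\theta$.

**Proposition 6.** *i) Each $z^k$ is a positive multiple of $(1,p)$, and $|z^k|$ is nonincreasing. If $|z^{k+1}|>2^{-n}$, then $|z^{k+1}|\le|z^k|-\lambda_k\varepsilon_{n,3}$.*

*ii) $\sum_k\lambda_k=\infty$.*

*iii) With the square brackets evaluated at $x^{k+1}$, and with terms of nonpositive index omitted,*

$$a_n^{k+1}\le\big(a_n^k+\lambda_k[\varepsilon_{n-1,4}\,a_{n-1}-\varepsilon_{n,4}\,a_{n+1}]\big)_+,\tag{14}$$

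$$|v_n^{k+1}|\le\big(|v_n^k|+\lambda_k[\varepsilon_{n-2m,2}|v_{n-2m}|+\varepsilon_{n-2m,3}\mathbf 1_{\{a_{n-2m}>0\}}-\varepsilon_{n,2}\langle c,v_{n'}\rangle]\big)_+.\tag{15}$$

*iv) If $\psi_1,\dots,\psi_n$ vanish at $x^k$, they vanish at all later iterates.*

*Proof.* i) The variable $z$ separates from the others in both $K$ and $F$. Thus $z^{k+1}$ minimizes

$$\lambda_k\sum_n\varepsilon_{n,3}(|z|-2^{-n})_++\tfrac12|z-z^k|^2.$$

The sum is a convex, nondecreasing function of $r=|z|$. Its slopes are at least $\varepsilon_{n,3}$ for $r>2^{-n}$. They are at most $2r$, because $\varepsilon_{n,3}\le2^{-n}$. This gives (i), together with $|z^{k+1}|\ge|z^k|/(1+2\lambda_k)$.

ii) If $\sum_k\lambda_k<\infty$, the last inequality keeps $|z^k|$ bounded away from $0$. Then some $\psi_n(x^k)$ is bounded away from $0$. So is $\lambda_k\ge\beta_n\psi_n(x^{k+1})/\bar\gamma$, a contradiction.

iii) Let $b$ stand for the component $a_n$ or $v_n$, and let $y\in K$ be $x^{k+1}$ with this component replaced by $0$. Then (3) gives

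$$|b^{k+1}|^2\le|b^k||b^{k+1}|+\lambda_kF(x^{k+1},y).$$

Only the terms of $F$ that involve $b$ can be nonzero.

For $b=a_n$, they are $F_{n-1,4}=a_na_{n-1}$, $F_{n,3}\le0$ and $F_{n,4}=-a_{n+1}a_n$.

For $b=v_n$, they are $F_{n-2m,2}\le|v_n||v_{n-2m}|$, $F_{n,1}=0$, $F_{n,2}=-\langle c,v_{n'}\rangle|v_n|$ and $F_{n-2m,3}$. The last one is at most $|v_n|$, and it vanishes if $a_{n-2m}=0$.

Dividing by $|b^{k+1}|$, when it is nonzero, gives (14) and (15).

iv) Use (i), (14) and (15), with induction on the index of the component. □

We divide the iteration into consecutive *stages* $j=1,2,\dots$. Stage $j$ ends as soon as the $\lambda_k$ of its steps add up to at least $\tau_j$. Every stage ends, by Proposition 6(ii), and the $\lambda_k$ of the first $j$ stages add up to at most $\Theta_j$. *Round $n$* consists of the stages $(n,1),\dots,(n,4)$.

We say that the iterate at the start of round $n$ is *regular* if $\psi_1,\dots,\psi_{n-1}$ vanish there, $|z|\ge2^{-n}$, and

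$$|a_n-3|\le\tfrac1{100},\qquad\|w\|_\infty\le\tfrac1{100},\qquad|v_j-2c|\le\tfrac1{100}\quad(n\le j<n').$$

**Proposition 7.** *Suppose that round $n$ starts at a regular iterate $\bar x$, whose components we mark with bars, and let $b=b_n(\bar x)$. Then there are numbers*

$$\ell=\min\{|\bar v_n|,b\}+O(\delta_n),\qquad\mu=\tfrac13\big(\bar a_n-\ell+\langle u_n,\bar w\rangle-1\big)_+\tag{16}$$

*such that, at the end of the round, $\psi_1,\dots,\psi_n$ vanish, $|z|\ge2^{-n-1}$, and up to errors $O(\delta_n)$,*

$$w=\bar w-\mu u_n,\qquad a_{n+1}=\bar a_n-\mu,\qquad v_{n'}=(\ell+\mu)c,\qquad v_j=\bar v_j\quad(n<j<n').\tag{17}$$

*Proof.* We compare $x^k$ with a model sequence $y^k\in K$.

*The model.* It starts from $\bar x$, with the components $a_j$ $(j>n)$ and $v_j$ $(j\ge n')$ replaced by $0$. These components vanish at $x^0$. By (14) and (15), their total norm at $\bar x$ is

$$O\Big(\Theta_{4n-4}\sum_{j>4n-4}\varepsilon_j\Big)=O(\delta_n).$$

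The model satisfies the inequality in (3), with the same numbers $\lambda_k$ as $\{x^k\}$, but with $F$ replaced in the four stages by

$$F'=\varepsilon_{n,1}F_{n,1},\qquad\varepsilon_{n,1}F_{n,1}+\varepsilon_{n,2}F_{n,2},\qquad\varepsilon_{n,3}F_{n,3},\qquad\varepsilon_{n,4}F_{n,4},$$

respectively. We exhibit its steps below. Adding the inequalities for the two sequences gives

$$\|x^{k+1}-y^{k+1}\|^2\le\|x^k-y^k\|\,\|x^{k+1}-y^{k+1}\|+\lambda_k(F-F')(x^{k+1},y^{k+1}).$$

In stage $j$, the terms of $F-F'$ with index below $j$ are nonpositive at $(x^{k+1},y^{k+1})$. For the terms of earlier rounds this follows from (13), since $\psi_1,\dots,\psi_{n-1}$ vanish along the model. For those of round $n$, which occur only in the last two stages, we check it below.

The terms with index above $j$ increase the distance, over the whole stage, by $O(\Theta_j\sum_{j'>j}\varepsilon_{j'})=O(\delta_n)$. Stage by stage, we thus obtain

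$$\|x^k-y^k\|=O(\delta_n)\quad\text{throughout the round.}\tag{18}$$

*Stages 1 and 2.* In the model only $v:=v_n$ and $v_{n'}=\ell^kc$ change, and $\ell^k$ starts at $0$. Put $\omega=\varepsilon_{n,1}$. Let $\varepsilon=0$ in stage 1 and $\varepsilon=\varepsilon_{n,2}$ in stage 2. The model steps are given by

$$v^k-v^{k+1}=\lambda_k\omega\,(0,i\zeta^{k+1})+\lambda_k\varepsilon\,\ell^{k+1}\xi,\qquad\ell^{k+1}=\ell^k+\lambda_k\varepsilon|v^{k+1}|,\tag{19}$$

where $\xi$ is a subgradient of the norm at $v^{k+1}$.

This system has a solution with $v^{k+1}\in Q$. If $|v^k|\le\lambda_k\varepsilon\ell^k$, take $v^{k+1}=0$. Otherwise take

$$v^{k+1}=\Big(\frac{s^k}{1+\sigma},\ \frac{\zeta^k}{1+\sigma+i\lambda_k\omega}\Big),$$

where $\sigma\ge0$ solves $\sigma|v^{k+1}|=\lambda_k\varepsilon\ell^{k+1}$. Such a $\sigma$ exists by the intermediate value theorem.

By (19), the increment of $(v,\ell)$ is orthogonal to $(v^{k+1},\ell^{k+1})$. So $E_k=|v^k|^2+(\ell^k)^2$ satisfies

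$$0\le E_k-E_{k+1}=O\big(\lambda_k^2(\omega^2+\varepsilon^2)\big).\tag{20}$$

In particular, the model stays in $K$. Taking the inner product of the first equation in (19) with $v^{k+1}$ also gives

$$|v^{k+1}|\le(|v^k|-\lambda_k\varepsilon\ell^{k+1})_+.\tag{21}$$

We turn to the feedback. By (18) and Proposition 6(i), $G_n(z^k)=g_{l(n)}(p)$ in these two stages. Hence $b_n(x^k)=b+O(\delta_n)$. Regularity and (12) give $1.94\le b\le2.06$. Moreover, the terms of $\varphi$ with index below $n$ vanish at $x^k$, by Proposition 6(iv). Consequently there is a constant $C$, depending only on $m$, such that

$$|v^{k+1}|\ge b+C\delta_n\ \Longrightarrow\ \chi_n(x^{k+1})\ge\delta_n\ \Longrightarrow\ \lambda_k\ge\alpha_n\delta_n/\bar\gamma,\tag{22}$$

$$|v^{k+1}|\le b-C\delta_n\ \Longrightarrow\ \chi_n(x^{k+1})=0\ \Longrightarrow\ \lambda_k\le\delta_n/\Theta_{4n}.\tag{23}$$

In stage 1 the coordinate $s$ is constant and at most $1.43$, and

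$$|v^k|^2-|v^{k+1}|^2=\lambda_k^2\omega^2|\zeta^{k+1}|^2.$$

Suppose that $|v|\ge b+C\delta_n$ at the end of this stage. Then $|\zeta|\ge1$ and (22) hold throughout the stage. So $|v|^2$ falls by at least $\omega^2\alpha_n\delta_n\tau_{n,1}/\bar\gamma=5$, which is more than its initial value. Therefore, at the end of stage 1,

$$\sqrt{E_k}\le\min\{|\bar v_n|,\ b+C\delta_n\}.$$

For a lower bound, take the last index of the two stages at which $|v^k|>b-C\delta_n$, or the first index of the round if there is none. At that index, $\sqrt{E_k}\ge\min\{|\bar v_n|,b-C\delta_n\}$. All later steps of the two stages satisfy (23), so their $\lambda_k^2$ add up to at most $\delta_n$. By (20), at the end of stage 2,

$$\sqrt{E_k}=\min\{|\bar v_n|,b\}+O(\delta_n).\tag{24}$$

In particular, $E_k\ge3$ throughout both stages.

Next we show that the transfer is completed. Measure time in stage 2 by $\sum\lambda_k\varepsilon$. Each step takes time at most $1$, and the stage lasts at least $10$. As long as $\ell^k\le1$ we have $|v^k|\ge1$, so (19) gives $\ell^k>1$ by time $2$. From then on, $\langle c,v_{n'}(x^k)\rangle\ge1/2$ by (18).

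Both $|v^k|$ and $|v_n(x^k)|$ are at most $4$. By (21) and (15), both vanish after a further time $8$. In applying (15) we use that its two positive terms vanish, by Proposition 6(iv). The final value $\ell$ of $\ell^k$ is therefore given by (24), as claimed in (16).

*Stage 3.* Now $v_n(y^k)=0$, so $F_{n,1}(\cdot,y^k)$ and $F_{n,2}(\cdot,y^k)$ are nonpositive, as (18) requires. The model performs proximal steps for the convex function in $F_{n,3}$. Thus $(a_n,v_{n'},w)$ moves in the direction $(-1,c,-u_n)$ until

$$a_n-\langle c,v_{n'}\rangle+\langle u_n,w\rangle\le1,$$

and $z$ moves radially until $|z|=2^{-n}$. The total displacement of the triple is $\mu(-1,c,-u_n)$, with $\mu$ as in (16). Since $\mu\le0.03$, the path stays in $K$. Since $\varepsilon_{n,3}\tau_{n,3}=10$, both motions are completed within the stage. By Proposition 6(i), the true iterate also satisfies $|z|\le2^{-n}$ at its end.

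*Stage 4.* In the model only $a_n$ and $a_{n+1}$ change. They obey (19), with $(a_n,0)$ in the role of $v$, $a_{n+1}$ in the role of $\ell^k$, $\omega=0$ and $\varepsilon=\varepsilon_{n,4}$. As $a_n$ decreases, the convex function in $F_{n,3}$ remains zero along the model, and so does $v_n$. Hence (18) continues to hold.

By (20), $a_n^2+a_{n+1}^2$ decreases in total by $O(\varepsilon_{n,4})=O(\delta_n)$. The argument of stage 2, with (14) in place of (15), shows that $a_n$ ends at $0$ in both sequences. So the model ends with $a_{n+1}=\bar a_n-\mu+O(\delta_n)$.

Now (17) and $|z|\ge2^{-n-1}$ follow from (18). By (15), $v_n(x^k)$ has stayed at $0$ since stage 2. Hence $\psi_n$ vanishes at the end of the round. □

**Theorem 2.** *Let $H$ be an infinite dimensional Hilbert space and let $g:P\to\mathbb R^m$. The following are equivalent.*

*i) Some $\theta$-admissible problem in $H$ realizes $g$ for some $\{\gamma_k\}\subset(\theta,\bar\gamma]$.*

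*ii) The components of $g$ belong to $\mathcal D(P)$.*

*iii) There is a $\theta$-admissible problem in $H$, with $K$ bounded and $f$ jointly weakly continuous, which realizes $g$ for every $\{\gamma_k\}\subset(\theta,\bar\gamma]$.*

*Proof.* Clearly (iii) implies (i).

Assume (i), and let $V=\operatorname{span}(g(P)-g(P))$. For $e\in V$, Proposition 2(iii) gives $\langle g,e\rangle\in\mathcal D(P)$. For $e\perp V$, the function $\langle g,e\rangle$ is constant. This proves (ii).

Assume (ii), and consider the problem constructed above. Its space is separable, so it embeds isometrically in $H$. Round 1 starts at a regular iterate. Suppose that rounds $1,\dots,N$ do, so that Proposition 7 applies to them. We shall show that round $N+1$ does too.

At the start of round $n\le N+1$, let $\bar w^n$ be the value of $w$, and define the excesses

$$d_j=a_n-|v_j|+\langle u_j,w\rangle-1,\qquad n\le j<n'.$$

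For $n=1$ they all vanish. By (16) and (17), round $n$ creates a new excess $d_{n'}\le O(\delta_n)$. It changes each of the remaining ones by

$$-\mu\,(1+\langle u_j,u_n\rangle)+O(\delta_n)\le O(\delta_n).$$

Each index is present for at most $2m$ rounds, and $\delta_{n-2m}=4^m\delta_n$. Therefore

$$d_j\le O(\delta_n)\quad\text{at the start of round }n,\qquad n\le j<n'.\tag{25}$$

Substituting the definition of $b_n$ in (16) and using (25), we find that the number $\mu$ of round $n\le N$ is

$$\begin{aligned}
\mu_n&=\max\big\{0,\ d_n/3,\ \langle u_n,\bar w^n-g_{l(n)}(p)\rangle\big\}+O(\delta_n)\\
&=\langle u_n,\bar w^n-g_{l(n)}(p)\rangle_++O(\delta_n).
\end{aligned}$$

Hence

$$\bar w^{n+1}=\Pi_n^{g_{l(n)}(p)}(\bar w^n)+O(\delta_n).$$

The $2m$ rounds with $l(n)=l$ share the same target, so

$$\bar w^{2ml+1}=g_l(p)+O(\delta_{2ml})\qquad\text{whenever }2ml\le N.\tag{26}$$

Moreover, the numbers $\mu_n$ with $l(n)=l$ and $n\le N$ add up to at most $\|g_l(p)-g_{l-1}(p)\|_1+O(\delta_{2ml})$. By (12), it follows that $\sum_{n\le N}\mu_n=O(\delta)$.

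Consider now the start of round $N+1$. By (17), $a_{N+1}=3+O(\delta)$ and $w=O(\delta)$. Each $v_j$ with $N<j\le N+2m$ lies within $O(\delta)$ of the ray through $c$. Its norm is at least $2-O(\delta)$ by (25), and at most $2+\sum_{n\le N}\mu_n+O(\delta)$ by (16) and (17). None of these constants depends on $N$. So, for $\delta$ small enough, this iterate is regular, and the induction is complete.

Thus (26) holds for all $l$, and $\psi_1,\dots,\psi_n$ vanish after round $n$. The iterates at the start of the rounds $2ml+1$ are bounded and converge coordinatewise to $(g(p),0,0,0)$. By Proposition 1, this point is $R(\iota(p))$, and (iii) follows. □

**Corollary 2.** *Let $H$ be infinite dimensional. For $A\subset[0,1]$, the following are equivalent.*

*i) There are a $\theta$-admissible problem in $H$, parameters $\{\gamma_k\}\subset(\theta,\bar\gamma]$ and an isometrically parametrized segment $\iota:[0,1]\to K$ such that $A$ is the set of discontinuities of $R\circ\iota$.*

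*ii) $A$ is a countable union of closed nowhere dense sets.*

*In particular, $A$ can have Lebesgue measure one.*

*Proof.* A set of discontinuities is always an $F_\sigma$ set, and under (i) it is meager by Proposition 2(ii).

Conversely, let $A=\bigcup_nA_n$ with each $A_n$ closed and nowhere dense. The function $g=\sum_n2^{-n}\mathbf 1_{A_n}$ is bounded, nonnegative and upper semicontinuous. It vanishes exactly on the dense set $[0,1]\setminus A$. Hence its set of discontinuities is $A$, and Theorem 2 applies. □

These results also bear on the inexact versions of PPEP discussed at the end of [12]. For a monotone problem, summable perturbations of the iterates move the limit by at most the sum of their norms. No estimate of this kind holds for all $\theta$-admissible problems, for any $\theta>0$. Indeed, if $g$ is the characteristic function of $\{0\}\subset[0,1]$, Theorem 2 gives a fixed problem in which arbitrarily small perturbations of $x^0$ move the limit by $1$.

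Some questions remain open. We do not claim that the dimension $2d+m+2$ in Theorem 1 is the smallest possible. The bifunction of Theorem 2 is not differentiable, and we do not know whether it can be replaced by one coming from a smooth operator. Finally, Proposition 2 applies to limit maps with infinite dimensional range, but we have no exact description of those.

## References

[1] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis* **28** (1978) 369-376.

[2] Bauschke, H.H., Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition. Springer, Cham (2017).

[3] Brito, J.M.M., Lara, F., Yuan, J. Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026).

[4] El Farouq, N. Pseudomonotone variational inequalities: convergence of proximal methods. *Journal of Optimization Theory and Applications* **109** (2001) 311-326.

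[5] Evens, B., Pas, P., Latafat, P., Patrinos, P. Convergence of the preconditioned proximal point method and Douglas-Rachford splitting in the absence of monotonicity. arXiv:2305.03605 (2023).

[6] Genel, A., Lindenstrauss, J. An example concerning fixed points. *Israel Journal of Mathematics* **22** (1975) 81-86.

[7] Gu, G., Yang, J. Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495 (2019).

[8] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization* **29** (1991) 403-419.

[9] Hadjisavvas, N. Continuity and maximality properties of pseudomonotone operators. *Journal of Convex Analysis* **10** (2003).

[10] Haydon, R., Odell, E., Rosenthal, H. On certain classes of Baire-1 functions with applications to Banach space theory. In *Functional Analysis*, Lecture Notes in Mathematics **1470**. Springer, Berlin (1991) 1-35.

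[11] Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Analysis* **57** (2004) 35-61.

[12] Iusem, A.N., Sosa, W. A proximal point method for equilibrium problems in Hilbert spaces. Preprint of June 25, 2007, whose numbering is used here. Published as: On the proximal point method for equilibrium problems in Hilbert spaces. *Optimization* **59** (2010) 1259-1274.

[13] Konnov, I.V. Application of the proximal point method to nonmonotone equilibrium problems. *Journal of Optimization Theory and Applications* **119** (2003) 317-333.

[14] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877-898.

[15] Tam, N.N., Yao, J.C., Yen, N.D. Solution methods for pseudomonotone variational inequalities. *Journal of Optimization Theory and Applications* **138** (2008) 253-273.
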